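# Generic Determinacy in Multi-Agent Influence Diagrams: A Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A game tree with perfect recall and generic payoffs has finitely many equilibrium outcomes, and much of the theory of equilibrium refinements rests on this fact. It can fail for multi-agent influence diagrams (MAIDs), whose missing edges force ties between payoffs. We give a graphical condition, *accountability*, that restores it and can be tested in polynomial time. One version of the condition is sufficient for arbitrary MAIDs.

When each agent has one utility node, and finiteness is required under all lower bounds on action probabilities, the condition is also necessary in two classes. In the first, each agent has one decision, and its private observations are parents of its utility node. In the second, agents have perfect recall and observe only their own decisions and parents of their own utility nodes. In both classes, the condition also characterises the generic existence of an outcome that is robust to payoff perturbations. If, in the second class, all utility nodes have the same parents, then the characterisation of finiteness holds without lower bounds, and also for trembling hand perfect equilibria.

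## 1 Introduction

A multi-agent influence diagram (MAID) describes a game by a directed acyclic graph of chance, decision and utility variables [14]. Hammond et al. [10] defined subgames, subgame perfection and trembling hand perfection for MAIDs, and related these notions to their counterparts in game trees.

For trees, there is a general reason to expect refinements to give definite predictions. With perfect recall and generic payoffs, the equilibria induce only finitely many outcomes [8, 15]. Each connected component of equilibria then has a single outcome, and at least one of these outcomes survives every small perturbation of the game [13]. Axiomatic theories of equilibrium selection start from this fact [9].

Translating a MAID into a tree preserves its equilibria, but not this guarantee. The tree has a payoff for every assignment of all the variables, whereas the MAID has one table for each utility node. Each missing edge into a utility node imposes ties, so the games on a sparse diagram form a null set among the games on its tree. Theorems about generic trees say nothing about them.

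We therefore ask which diagrams have finitely many equilibrium outcomes for generic utilities. We call such diagrams *determinate*. Informally, the answer is that an agent must be unable to affect the others without affecting the variables on which its own utility depends.

### 1.1 Contribution

First, we define accountability, a separation condition in the graph, and prove that it implies determinacy for *typed* MAIDs (Theorem 1). In a typed MAID, each agent has one decision and its private observations are parents of its downstream utility nodes. Privacy is measured within components of the relevance graph, so the requirement on observations is vacuous if that graph is acyclic. With one utility node per agent, we also prove the converse.

Second, we apply the criterion to arbitrary MAIDs, with any number of decisions and no assumption on recall (Theorem 2). Generic finiteness for unrestricted payoffs is a special case. We prove a converse for perfect recall MAIDs with one utility node per agent, in which agents observe only their own decisions and parents of their own utility nodes.

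These converses use perturbed games, in which lower bounds may fix some decision rules. Our third result removes the perturbations when, in the last class, all utility nodes have the same parents (Theorem 3). Determinacy then fails exactly when two agents' hidden actions are linked through hidden variables, and trembling hand perfection does not restore it.

Finally, we derive consequences for robust outcomes and backward induction (Section 3.4), and give a polynomial-time test (Section 4).

### 1.2 Related Work

Generic finiteness is due to Harsanyi [12] for normal forms and to Kreps and Wilson [15] for trees. Our dimension count follows the semialgebraic method of Blume and Zame [1] and Govindan and Wilson [8]. The new step is to show from the graph that directions an agent does not care about can be left out of the count.

The closest work concerns game forms, in which utilities depend only on an outcome. Govindan and McLennan [7] proved several special cases of generic finiteness and gave a counterexample for three or more players. Kukushkin, Litan and Marhuenda [17] gave one for two players, and Litan, Marhuenda and Sudhölter [19] settled several small formats. Positive results are known for sender–receiver cheap talk [23] and for equilibrium payoffs in bimatrix games [21]. These results concern particular families of games. We know of no earlier characterisation in terms of causal structure. Dilmé [3] takes a different route, defining a notion of stable outcome that exists without genericity.

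Our counterexamples send information along paths in the graph, as do completeness proofs for incentive criteria [4, 22]. They also use the classical fact that all skew-symmetric $3\times3$ matrices are singular (see [20]). Representing a mixed policy by one additional decision comes from Fox et al. [5]. The condition in Theorem 3 is related to the c-components of Tian and Pearl [24], and to product structure in games with imperfect monitoring [6].

## 2 Background

We use the following example throughout.

**Example 1 (Audits).** *Two developers choose configurations $D^1$ and $D^2$ for their AI systems. The choices are hidden and costless. An auditor publishes scores $X^1$ and $X^2$, and each developer's utility depends on both scores.* We compare three diagrams.

- a) The edges are $D^i\to X^i$, together with edges from both scores to $U^1$ and $U^2$.
- b) An unobserved test set $L$ is added, with edges $X^1\leftarrow L\to X^2$.
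- c) As in b), but $L$ is also a parent of $U^1$ and $U^2$.

We will see that a) and c) are determinate and b) is not.

### 2.1 Multi-Agent Influence Diagrams

A **MAID** $\mathcal G$ is a finite directed acyclic graph with chance, decision and utility nodes. Each decision and utility node belongs to an agent. Utility nodes have no children, and we assume that every agent has at least one.

We write $\mathrm{Pa}_V$ for the parents of $V$, and $\mathrm{Fa}_V=\mathrm{Pa}_V\cup\{V\}$ for its family. The parents of a decision are its **observations**, and an assignment to them is a **context**. A MAID has **perfect recall** if each agent's decisions can be ordered so that the family of each is contained in the parents of the next.

**Definition 1.** A **form** on $\mathcal G$ consists of:

- a finite non-empty domain for each chance and decision node;
- a conditional probability distribution (CPD) for each chance node;
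- a perturbation vector $\delta$, with an entry $\epsilon^d_c\ge0$ for each decision, context $c$ and action $d$, such that $\sum_d\epsilon^d_c\le1$.

A **utility vector** $u$ gives a real number for each utility node and each assignment to its parents. A form and a utility vector define a perturbed model $\mathcal M(\delta)$.

We allow zero entries and do not require $\delta$ to be small. The choice $\delta=0$ gives an ordinary model, and small positive entries give trembles. If $\sum_d\epsilon_c^d=1$, then play at $c$ is **fixed**, as happens when backward induction turns a solved decision into a chance node.

### 2.2 Policies and Outcomes

A decision rule is a CPD with $\pi(d\mid c)\ge\epsilon^d_c$. A policy gives a rule for each of an agent's decisions, and a policy profile $\pi$ induces a distribution $\Pr^\pi$. Each agent maximises the expected sum of its utility nodes.

A **Nash equilibrium (NE)** is a profile from which no agent can profitably change its policy. A **trembling hand perfect equilibrium (THPE)** of an unperturbed model is a limit of NEs of models $\mathcal M(\delta_k)$, where the vectors $\delta_k$ are positive and tend to zero [10].

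**Definition 2.** The **outcome** of $\pi$ is the list of marginals $\Pr^\pi(\mathrm{Pa}_U)$, over all utility nodes $U$. A MAID is **determinate** if, for every form and Lebesgue-almost every $u$, the NEs induce finitely many outcomes.

Thus an outcome records the distribution of every argument list of a utility function. Domains, chance CPDs and perturbations are arbitrary, and only the utilities are generic.

### 2.3 Strategic Relevance

A decision $D$ **relies on** $D'$ if a new parent of $D'$ is d-connected, given $\mathrm{Fa}_D$, to a utility node that descends from $D$ and has the same owner as $D$ [10, 14]. If $D$ does not rely on $D'$, then for every such utility node $U$, the conditional distribution of $\mathrm{Pa}_U$ given $\mathrm{Fa}_D$ is independent of the rule at $D'$ wherever it is defined.

The **relevance graph** has an edge from $D$ to $D'$ when $D$ relies on $D'$. We call its maximal strongly connected components **blocks**. These are the units solved in turn by backward induction over MAID subgames [10, 11].

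The **moral graph** of a directed graph joins any two nodes that lie in a common family. Two sets are d-separated by $S$ exactly when $S$ separates them in the moral graph of the three sets and their ancestors [18].

## 3 Determinacy for MAIDs

We first treat agents with one decision each, and then reduce the general case to this one. Results are explained informally here and proved in the appendices.

### 3.1 Accountability

**Definition 3.** An observation of $D$ is **public** if every decision in the block of $D$ observes it, and **private** otherwise. A MAID is **typed** if each agent $i$ has one decision $D^i$, and each private observation of $D^i$ is a parent of every utility node of $i$ that descends from $D^i$.

Private observations in a typed MAID may affect payoffs directly, like types in a Bayesian game. A decision that forms a block by itself has no private observations.

For a utility node $U$, let $H_U$ be the moral graph of $U$ and its ancestors. The **region** $K_U(D,S)$ is the set of nodes reachable from $D$ in $H_U$ by a path with no node in $S$. It is empty if $D\in S$ or if $D$ is not an ancestor of $U$.

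**Definition 4.** A typed MAID is **accountable** if the following holds for all agents $i\ne j$ and every utility node $U'$ of $j$. There is a utility node $U$ of $i$ for which the region $K=K_{U'}(D^i,\mathrm{Pa}_U\cup\mathrm{Pa}_{D^i})$ satisfies:

- **(A1)** $K\cap\mathrm{Pa}_{U'}=\varnothing$;
- **(A2)** $K\cap\mathrm{Fa}_{D^j}=\varnothing$, if $D^j$ is an ancestor of $U'$ and is in the same block as $D^i$.

Condition (A1) excludes a *leak*, through which $i$ changes what $j$ receives without changing anything that matters to $i$. Condition (A2) excludes *entanglement*, through which $i$ changes the incentives of $j$ in the same way. Both hold if each decision is a parent of one of its owner's utility nodes, since the regions can then be taken to be empty.

In Example 1 a) and c), the region of $D^1$ is $\{D^1\}$, and likewise for $D^2$. These diagrams are accountable. In b), the region contains the moral path $D^1-L-D^2$, so (A2) fails. For a leak, add to a) a path $D^1\to Y\to U^2$. If $Y$ is made a child of $X^1$ instead, the diagram is accountable.

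### 3.2 The Criterion

**Theorem 1.** *Let $\mathcal G$ be typed.*

*(a) If $\mathcal G$ is accountable, then it is determinate.*

*(b) If each agent has one utility node and $\mathcal G$ is not accountable, then there is a form in which, for almost every $u$, the NEs induce a continuum of outcomes.*

For (a), call a change of policy *idle* if it leaves the distribution of the agent's own utility parents unchanged in each context. An agent who mixes has one independent indifference equation for each direction that is not idle. Accountability ensures that idle directions affect neither the outcome nor anyone's equations. The number of effective unknowns is therefore at most the number of independent equations.

For (b), a leak gives an agent a choice that matters only to someone else. Entanglement is subtler. We arrange for two agents to choose vectors $x,y\in[-1,1]^3$ while their utility nodes see only the cross product $x\times y$. Up to constants, their payoffs are $\alpha\cdot(x\times y)$ and $\beta\cdot(x\times y)$. Every pair with $x$ parallel to $\beta$ and $y$ parallel to $\alpha$ is an equilibrium, and $x\times y$ varies over these pairs.

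### 3.3 Agents with Several Decisions

**Definition 5.** The **planning diagram** $\mathcal G^*$ of a MAID $\mathcal G$ gives each agent $i$ a new parentless decision $\Pi^i$, with edges to all of that agent's old decisions. The old decisions become chance nodes.

A planning diagram is always typed. In a form on $\mathcal G^*$, each agent randomises, subject to lower bounds, over a finite menu of policies for $\mathcal G$.

We say that $\mathcal G$ is **closed** if it has perfect recall, each agent has one utility node, and each observation of an agent is one of its own decisions or a parent of its utility node.

**Theorem 2.** *Let $\mathcal G$ be any MAID.*

*(a) If $\mathcal G^*$ is accountable, then $\mathcal G$ is determinate.*

*(b) If each agent has one utility node, then $\mathcal G^*$ is accountable if and only if generic finiteness holds for all finite policy menus and lower bounds on them, that is, if and only if $\mathcal G^*$ is determinate.*

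*(c) If $\mathcal G$ is closed, then $\mathcal G$ is determinate if and only if $\mathcal G^*$ is accountable.*

If every chance and decision node is a parent of every utility node, then the region of $\Pi^i$ contains no other node. Part (a) then gives the classical theorem for the games described by MAIDs.

Part (a) also covers observations that do not enter utilities. Suppose that two agents move simultaneously after receiving signals $Z^1\leftarrow T\to Z^2$, and that both utility nodes have parents $T,D^1,D^2$. The region of $\Pi^i$ is $\{\Pi^i,Z^i\}$, so the diagram is determinate.

When all agents care about the same variables, we recover the setting of game forms. Here no perturbations are needed.

**Theorem 3.** *Let $\mathcal G$ be closed, and suppose that all utility nodes have the same parent set $O$. The following are equivalent.*

1. *For every form with $\delta=0$ and almost every $u$, the NEs induce finitely many outcomes.*
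2. *For every form with $\delta=0$ and almost every $u$, the THPEs induce finitely many outcomes.*
3. *In the moral graph of $O$ and its ancestors, no path disjoint from $O$ joins decisions of two different agents.*

In Example 1 b), a hidden common cause of the two scores is thus enough to produce a continuum of THPE outcomes on a set of utilities of positive measure.

### 3.4 Equilibrium Refinements

In the normal form of $\mathcal M(\delta)$, an agent's pure strategies are the vertices of its polytope of policies. Call an outcome **robust** if, for each $\eta>0$, every normal form game with sufficiently close payoffs has a mixed NE whose outcome, evaluated in the original form, is within $\eta$ of it.

**Corollary 1.** *A determinate MAID with perfect recall has a robust outcome for every form and almost every $u$. If $\delta=0$, this outcome is a limit of NE outcomes of $\mathcal M(\delta_k)$ for every sequence $\delta_k\to0$, and is induced by a THPE.*

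*Conversely, if the criterion fails in the setting of Theorem 1(b) or 2(c), then some form has no robust outcome on a non-empty open set of utilities.*

Now suppose that each agent has one decision and that the relevance graph is acyclic. Number the decisions so that each relies only on earlier ones. A **backward induction profile** is obtained by starting with uniform rules and replacing the rules of $D^1,\dots,D^n$ in turn by best responses to the current profile. This is the algorithm of [10, 14], with arbitrary tie-breaking.

**Corollary 2.** *Suppose that such a MAID is accountable. For every form with $\delta=0$ and almost every $u$, all backward induction profiles and all THPEs have the same outcome.*

## 4 Implementation

The criterion requires only reachability computations.

**Algorithm 1.** *Input:* a typed MAID, such as a planning diagram. *Output:* whether it is accountable.

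1. Compute the relevance graph and its blocks.
2. For each pair $U,U'$ of utility nodes of different agents $i,j$, compute $K_{U'}(D^i,\mathrm{Pa}_U\cup\mathrm{Pa}_{D^i})$ and test (A1) and (A2).
3. Accept if, for every $i$ and every other agent's utility node $U'$, some $U$ passes both tests.

The moral graphs need not be built. When the search reaches a node, it processes that node's family and the families of its children in $H_{U'}$, each at most once. Every search therefore takes linear time, as does each d-separation query in Step 1. With $k$ utility nodes, the total time is $O(k^2(|V|+|E|))$.

## 5 Discussion and Conclusions

Accountability is a property of the diagram that supplies the genericity on which refinement theory relies. It guarantees finitely many equilibrium outcomes and, with perfect recall, a robust one. In the classes of Theorems 1(b), 2(c) and 3, it is exactly what is needed.

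We have not characterised determinacy for all MAIDs, and the criterion is not necessary in general. The following cases show its limits. Any decision not mentioned has no edges.

*Several utility nodes.* Let $X\leftarrow D^1\to Y$. Give agent 1 separate utility nodes for $X$ and $Y$, and give agent 2 one with both parents. This diagram is not accountable. Generically, however, all optimal actions of agent 1 induce the same distribution of $X$ and the same distribution of $Y$. These variables are independent given the action, so the outcome is unique.

*No perturbations.* Let $D^1\to X\leftarrow D^2\to Y$, with three agents whose utility parents are $\{X\}$, $\{D^2\}$ and $\{X,Y\}$. The path $D^1-D^2-Y$ is a leak. Yet when $\delta=0$, agent 2 generically has a unique optimal action, and the outcome is unique. Theorem 1(b) therefore needs perturbed models.

*Observations outside the utility function.* Unperturbed sender–receiver cheap talk has generically finite outcomes [23], although its planning diagram is not accountable.

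A criterion that accounts for the last of these cases is the main question left open.

## A Constructions

In this appendix $\mathcal G$ is any MAID, and $i\neq j$ are agents with one utility node each. These nodes have parent sets $O^i$ and $O^j$.

Both constructions start from a simple path $v_0,\dots,v_m$ in $H_{U^j}$ and leave one or two decisions **free**. The path avoids the parents of the free decisions, and at most its last node lies in $O^j$. For each $t\ge1$, choose a **witness** $c_t$, a node of $H_{U^j}$ whose family contains $v_{t-1}$ and $v_t$. By the assumptions on the path, $c_t$ is neither $U^j$ nor a free decision.

A free decision carries only its action. Every other node on the path generates an independent random *token*. The witness $c_t$ computes a bit $z_t\in\{\pm1\}$ from the tokens or actions at $v_{t-1}$ and $v_t$. This bit is **relayed**: it is copied along a fixed directed path from $c_t$ to $O^j$, stopping just before the path would enter a free decision.

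The value of a node is the tuple of items it carries, and a node that carries nothing has a singleton domain. All decisions that are not free are fixed by $\delta$ to behave as described.

Let $I$ be the set of $t$ for which a parent of a free decision carries $z_t$. Every bit with $t\notin I$ reaches $O^j$. In both constructions, parents of free decisions carry only bits. Each free decision has zero lower bounds in the context where all the bits it observes are $+1$, and is fixed to be uniform in every other context.

### A.1 Leaks

**Lemma 1.** *Let $A$ be a decision of $i$. Suppose that a path in $H_{U^j}$ from $A$ to $O^j$ avoids $O^i\cup\mathrm{Pa}_A$. Then there is a form in which, for every $u$, the NEs induce a continuum of outcomes and no outcome is robust.*

*Proof.* Shorten the path so that only $v_m$ is in $O^j$. Let $A=v_0$ be free, with action $a\in\{\pm1\}$ and mean action $x$ in its free context. Put $\sigma_0=a$, let the tokens $\sigma_1,\dots,\sigma_m$ be uniform signs, and set $z_t=\sigma_{t-1}\sigma_t$.

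For each intervention on $a$, the vector $z$ is uniform. The rule at $A$ depends only on $z$, so
$$\Pr(a,z)=2^{-m}\pi(a\mid z),\qquad \sigma_m=a\prod_t z_t .$$
The nodes of $O^i$ carry only bits, so their distribution does not depend on $x$. No other agent has a choice. Hence every $x\in[-1,1]$ gives an NE.

The nodes of $O^j$ carry $\sigma_m$ and all $z_t$ with $t\notin I$. Moreover,
$$\mathbb E\Big[\sigma_m\prod_{t\notin I}z_t\Big]=\mathbb E\Big[a\prod_{t\in I}z_t\Big]=2^{-|I|}x .$$
Different values of $x$ therefore give different outcomes. For any $\eta>0$, adding $\pm\eta x$ to the payoff of $i$ makes $x=\pm1$ the only NE. Thus no outcome is robust. ∎

### A.2 Entanglement

**Lemma 2.** *Let $A$ and $B$ be decisions of $i$ and $j$ respectively. Suppose that a path in $H_{U^j}$ from $A$ to $B$ avoids $O^i\cup O^j\cup\mathrm{Pa}_A\cup\mathrm{Pa}_B$. Then there is a form in which the NEs induce a continuum of outcomes for almost every $u$, and no outcome is robust on a non-empty open set of $u$.*

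*Proof.* Let $A=v_0$ and $B=v_m$ be free, with actions $a,b\in\{\pm1\}^3$. Let $x,y\in[-1,1]^3$ be their mean actions in the free contexts. Put $q_0=a$ and $q_m=b$. The tokens $q_1,\dots,q_{m-1}$ are uniform on the six vectors $\pm e_1,\pm e_2,\pm e_3$. They have mean zero and second moment matrix $\frac13\mathrm{Id}$.

Set $t^*=1$ if $B$ is an ancestor of $A$, and $t^*=m$ otherwise. Since $c_1$ is a child of $A$ and $c_m$ is a child of $B$, the node $c_{t^*}$ is an ancestor of neither decision. Thus $t^*\notin I$. This witness also generates a uniform index $s\in\{1,2,3\}$, which is relayed with $z_{t^*}$.

Given the actions, the tokens and $s$, let the bits be independent, with means
$$\mu_t=q_{t-1}\cdot q_t\quad(t\ne t^*),\qquad \mu_{t^*}=\tfrac12\,(q_{t^*-1}\times q_{t^*})_s .$$
These means lie in $[-1,1]$.

Expand $\prod_t(1+z_t\mu_t)/2$ and average over the tokens. For any non-empty proper subset of the edges, some token occurs in exactly one edge of the subset, so the corresponding term vanishes. With $\kappa=1/(2\cdot3^{m-1})$, the remaining terms give
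$$\Pr(s,z\mid\mathrm{do}(a,b))=\frac{1+\kappa\,z_1\cdots z_m\,(a\times b)_s}{3\cdot2^m}.\tag{1}$$
The two decision rules depend only on $z$, and have mean zero outside their free contexts. Multiplying (1) by these rules and summing over $a,b$ gives
$$\Pr(s,z)=\frac{1+\kappa\,\chi(z)\,(x\times y)_s}{3\cdot2^m},\tag{2}$$
where $\chi(z)=z_1\cdots z_m$ if $z_t=1$ for all $t\in I$, and $\chi(z)=0$ otherwise.

The values of $O^i$ and $O^j$ are functions of $(s,z)$. Up to constants, the payoffs are therefore $\alpha\cdot(x\times y)$ and $\beta\cdot(x\times y)$, where
$$\alpha_s=\frac{\kappa}{3\cdot2^m}\sum_z\chi(z)\,u^i(s,z),\qquad \beta_s=\frac{\kappa}{3\cdot2^m}\sum_z\chi(z)\,u^j(s,z).$$

The set $O^j$ carries $s$ and all bits outside $I$. Tables of the form $\tau_s\prod_{t\notin I}z_t$ show that $u^j\mapsto\beta$ is onto $\mathbb R^3$, and that the marginal of $O^j$ determines $x\times y$. By (2), the converse determination also holds. If $O^i$ carries all bits outside $I$, then $u^i\mapsto\alpha$ is also onto. Otherwise, summing over a missing bit shows that $\alpha=0$ for every $u^i$.

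*A continuum.* The gradient of the payoff of $i$ in $x$ is $y\times\alpha$. That of $j$ in $y$ is $\beta\times x$. If $u^i\mapsto\alpha$ is onto, then $\alpha$ and $\beta$ are linearly independent for almost every $u$. For all small $\lambda,\lambda'$, the pair $x=\lambda\beta$, $y=\lambda'\alpha$ is an NE, with $x\times y=\lambda\lambda'\,\beta\times\alpha$. If $\alpha$ is identically zero, take $x=\lambda\beta$ and any $y$ not parallel to $\beta$. In both cases we obtain a continuum of outcomes.

*No robust outcome.* First suppose that $u^i\mapsto\alpha$ is onto. Consider the open set on which $\alpha,\beta$ are independent and
$$\alpha_3>\max(|\alpha_1|,|\alpha_2|),\qquad -\beta_3>\max(|\beta_1|,|\beta_2|).$$
Add $\pm\eta x_3$ to the payoff of $i$, and $\eta y_3$ to that of $j$, where $\eta>0$. For $k=1,2$, put
$$\zeta_k=y_k-y_3\alpha_k/\alpha_3,\qquad \xi_k=x_k-x_3\beta_k/\beta_3 .$$
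The gradient of $i$ in $(x_1,x_2)$ is $\alpha_3(\zeta_2,-\zeta_1)$. The gradient of $j$ in $(y_1,y_2)$ is $|\beta_3|(\xi_2,-\xi_1)$.

In an NE, $\zeta_1>0$ would imply successively that $x_2=-1$, $\xi_2<0$, $y_1=-1$ and $\zeta_1<0$. The cases $\zeta_1<0$ and $\zeta_2\ne0$ are contradictory in the same way. Thus $\zeta=0$. Then $|y_1|,|y_2|<1$, so optimality for $j$ requires $\xi=0$.

Both unperturbed gradients now vanish, so the perturbations force $x_3=\pm1$ and $y_3=1$. Hence
$$x\times y=\pm\frac{\beta\times\alpha}{\alpha_3\beta_3}.$$
The two signs give distinct marginals on $O^j$, independently of $\eta$. No outcome is robust.

If $\alpha$ is identically zero, additionally give $i$ the payoff $\eta\,\alpha'\cdot(x\times y)$, with $\alpha'=e_3$. The same argument applies. ∎

## B Proofs

### B.1 Theorem 1

We use the following standard facts [2].

- A semialgebraic set is a finite union of connected smooth semialgebraic manifolds. These can be chosen compatibly with finitely many given semialgebraic subsets.
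- A smooth semialgebraic map whose derivative has rank at most $r$ has an image of dimension at most $r$.
- The dimension of a semialgebraic set is at most the dimension of its image under a semialgebraic map plus the largest dimension of a fibre.
- A semialgebraic map from a set of dimension at most $N$ to $\mathbb R^N$ has finite fibres almost everywhere.
- In a semialgebraic family of sets, the parameters with infinite sets form a semialgebraic set.

We first show that an agent can be entangled only with decisions on which it relies.

**Lemma 3.** *Let $U,U'$ and $K$ be as in Definition 4, and suppose that (A1) holds. If $D^j$ is an ancestor of $U'$ and $K$ meets $\mathrm{Fa}_{D^j}$, then $D^i$ relies on $D^j$.*

*Proof.* Write $S=\mathrm{Pa}_U\cup\mathrm{Pa}_{D^i}$. Take a simple path $D^i=v_0,\dots,v_m$ in $K$ with $v_m\in\mathrm{Fa}_{D^j}$. Choose witnesses $c_1,\dots,c_m$ as in Appendix A, and put $c_{m+1}=D^j$. By (A1), none of these is $U'$.

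Each $c_t$ is equal or adjacent to a node of $K$. Any directed path from $c_t$ to $\mathrm{Pa}_{U'}$ must therefore meet $S$, or it would extend $K$ to a parent of $U'$. Thus each $c_t$ is in $S$ or is an ancestor of a node of $S$.

We have $c_1\ne D^i$, because the path avoids $\mathrm{Pa}_{D^i}$ and $j\ne i$. So $c_1$ is a child of $D^i$. The node of $S$ that it reaches is a descendant of $D^i$, and hence a parent of $U$. It follows that $U$ descends from $D^i$, and that every $c_t$ is an ancestor of $U$.

Add a new parent to $D^j$. In the resulting moral graph of $U$ and its ancestors, there is a walk from this parent through $v_m,\dots,v_1$ to $c_1$, and then along a directed path to $U$. If $m=0$, the walk goes directly to $c_1=D^j$. It avoids $\mathrm{Fa}_{D^i}$, which proves the required d-connection. ∎

Now fix a form on a typed, accountable MAID. For each agent $i$ and context $c$, prescribe the set $J_{i,c}$ of actions played strictly above their lower bounds. Let $\mathcal P$ be the set of profiles with these prescribed sets. There are finitely many choices of $\mathcal P$, so it suffices to treat one.

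The support of $\Pr^\pi$ is constant on $\mathcal P$. Call a context **live** if it has positive probability. Let $L_{i,c}$ be the space of vectors supported on $J_{i,c}$ whose entries sum to zero. The tangent space of $\mathcal P$ is the direct sum of the spaces $L_{i,c}$.

For a live context $c$ and an action $d$ played there with positive probability, define
$$k_{i,c,d}(\pi)=\big(\Pr{}^\pi(\mathrm{Pa}_U\mid c,d)\big)_U ,$$
where $U$ ranges over the utility nodes of $i$ that descend from $D^i$. Let $u^i$ consist of the tables of these nodes. The function $k_{i,c,d}$ depends only on the rules of other decisions on which $D^i$ relies. Define the linear map
$$M_{i,c}(\pi):\ \gamma\in L_{i,c}\ \longmapsto\ \sum_d\gamma_d\,k_{i,c,d}(\pi).$$
Small changes in both directions $\pm\gamma$ are feasible. Every NE in $\mathcal P$ therefore satisfies
$$u^i\perp\operatorname{im}M_{i,c}(\pi)\qquad\text{for all } i \text{ and all live } c.\tag{3}$$
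Call a direction $v^i=(v_{i,c})_c$ **idle** at $\pi$ if $M_{i,c}(\pi)v_{i,c}=0$ for every live $c$.

**Lemma 4.** *If $v^i$ is idle at $\pi$, then the derivatives along $v^i$ of the outcome and of every $k_{j,c,d}$ vanish at $\pi$.*

*Proof.* Let $U$ be a utility node of $i$, and put $S=\mathrm{Pa}_U\cup\mathrm{Pa}_{D^i}$. If $U$ descends from $D^i$, then the derivative of $\Pr(\mathrm{Pa}_U,c)$ at a live context is $\Pr(c)$ times the $U$-component of $M_{i,c}v_{i,c}$. Otherwise, the distribution of $S$ does not depend on $\pi^i$. In both cases the derivative of $\Pr(S)$ is zero. This handles the components of the outcome that belong to $i$.

Let $U'$ belong to $j\neq i$, and choose $U$ and $K$ by accountability. Let $T$ be any set of ancestors of $U'$ that is disjoint from $K$. We claim that $\Pr(T)$ has derivative zero. This is immediate if $D^i$ is not an ancestor of $U'$.

Otherwise, put $S'=S\cap H_{U'}$. A new parent of $D^i$ has only the nodes of $\mathrm{Fa}_{D^i}$ as moral neighbours. It is therefore d-separated from $T\setminus S'$ by $S'$. Letting this parent select between two rules shows that $\Pr(T\mid S')$ stays constant as $\pi^i$ varies within $\mathcal P$. Thus $\Pr(T)$ is a fixed linear function of $\Pr(S')$, and the claim follows.

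By (A1), we can take $T=\mathrm{Pa}_{U'}$. This proves the statement about the outcome.

The function $k_{j,c,d}$ is independent of $\pi^i$ unless $j\ne i$ and $D^j$ relies on $D^i$. In that case, let $U'$ be a utility node of $j$ that descends from $D^j$. If the two decisions share a block, then $K$ avoids $\mathrm{Fa}_{D^j}$ by (A2). If they do not, then $D^i$ does not rely on $D^j$, and the same conclusion follows from Lemma 3. We can therefore take $T=\mathrm{Pa}_{U'}\cup\mathrm{Fa}_{D^j}$, whose distribution determines the $U'$-component of $k_{j,c,d}$. ∎

**Proof of Theorem 1(a).** Order the blocks $C_1,\dots,C_q$ so that decisions rely only on their own and earlier blocks. Let $Z_t\subseteq\mathcal P$ be the set on which (3) holds for the agents in the first $t$ blocks, with $Z_0=\mathcal P$. We choose the utility tables one block at a time, each time outside a null set, so as to maintain the following property.

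> $(*_t)$ Along every $C^1$ curve in $Z_t$, the velocity of each agent in the first $t$ blocks is idle.

Property $(*_0)$ is vacuous. Assume $(*_{t-1})$. Let $W$ be the set of public observations of $C=C_t$, and fix an assignment $w$ to $W$. Let $\Lambda$ be the set of pairs $(j,c)$ such that $D^j\in C$ and $c$ is a live context extending $w$. Let $g(\pi)$ list, for $(j,c)\in\Lambda$, all the vectors $k_{j,c,d}(\pi)$ together with
$$f_{j,c}(\pi)=\sum_d\pi^j(d\mid c)\,k_{j,c,d}(\pi).$$
Partition $Z_{t-1}$ into finitely many smooth semialgebraic manifolds on which these maps $M_{j,c}$ have constant ranks $r_{j,c}$. Fix one such manifold $\Sigma$, and put $r=\sum_\Lambda r_{j,c}$.

*Step 1: $\dim g(\Sigma)\le r$.* At $\pi\in\Sigma$, consider the tangent vectors $v$ to $\Sigma$ that satisfy $M_{j,c}v_{j,c}=0$ for all $(j,c)\in\Lambda$. They form a subspace of codimension at most $r$. We show that the derivative of $g$ vanishes on it.

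Split $v$ by agents, and consider a function $k_{j,c,d}$ with $(j,c)\in\Lambda$.

- Agents in later blocks have no effect on it, because $D^j$ does not rely on them.
- The components of agents in earlier blocks are idle by $(*_{t-1})$. They have no first-order effect, by Lemma 4.
- For an agent in $C$, changes at contexts not extending $w$ leave the probability of every assignment with $W=w$ unchanged. The rest of that agent's component is idle by the choice of $v$, so Lemma 4 applies again.

Thus every $k_{j,c,d}$ has derivative zero. The derivative of $f_{j,c}$ is then $M_{j,c}v_{j,c}=0$. The restriction of $g$ to $\Sigma$ has rank at most $r$, as required.

*Step 2: the equations have codimension $r$.* Let $u^C\in\mathbb R^N$ consist of the tables $u^j$ of the agents in $C$. The value $g(\pi)$ determines all the maps $M_{j,c}(\pi)$ with $(j,c)\in\Lambda$.

Two distinct contexts of $D^j$ extending $w$ differ at a private observation. Since the MAID is typed, this observation is a parent of every utility node represented in $u^j$. The images of the two corresponding maps therefore have disjoint supports. Different agents have different tables. Hence, for each value of $g$ on $\Sigma$, the equations (3) indexed by $\Lambda$ define a subspace of $\mathbb R^N$ of codimension exactly $r$.

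*Step 3: counting dimensions.* The set of pairs $(g(\pi),u^C)$ with $\pi\in\Sigma$ that satisfy these equations has dimension at most $r+(N-r)=N$. For almost every $u^C$, its fibre over $u^C$ is finite.

There are finitely many choices of $\Sigma$ and $w$. So, for almost every $u^C$, each of the maps $g$ takes finitely many values on $Z_t$, and is constant along every curve in $Z_t$. Differentiating $f_{j,c}$ along such a curve, with the $k_{j,c,d}$ constant, gives $M_{j,c}v_{j,c}=0$. Since $Z_t\subseteq Z_{t-1}$, this proves $(*_t)$.

By $(*_q)$ and Lemma 4, the outcome is constant along every $C^1$ curve in $Z_q$. This set is a finite union of connected smooth manifolds, so it has finitely many outcomes. It contains all NEs in $\mathcal P$.

Finally, the set of $u$ for which $Z_q$ has infinitely many outcomes is semialgebraic, and hence measurable. At each stage we excluded only a null set of choices, so Fubini's theorem shows that this set is null. ∎

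**Proof of Theorem 1(b).** Let $i,j$ violate Definition 4, and let $K$ be the corresponding region. If (A1) fails, apply Lemma 1 with $A=D^i$.

Otherwise (A1) holds and (A2) fails. Then $K$ avoids $O^i\cup\mathrm{Pa}_{D^i}\cup O^j$ and meets $\mathrm{Fa}_{D^j}$. The decisions share a block, so every public observation of $D^j$ is in $\mathrm{Pa}_{D^i}$. Every private one is in $O^j$. Thus $K$ avoids $\mathrm{Pa}_{D^j}$ and contains $D^j$. Apply Lemma 2 to a path in $K$ from $D^i$ to $D^j$. ∎

### B.2 Theorem 2

*(a)* Given a form on $\mathcal G$, let the actions at $\Pi^i$ be the vertices of the polytope of policies of $i$, with no lower bounds. Let the old decision nodes execute the selected policy.

The probability of a full assignment is affine in the rule at each decision context separately. Each policy is therefore equivalent to a mixture of vertices, obtained by randomising independently across decisions and contexts. Every vertex is also an available deviation in the original game. An NE on $\mathcal G$ thus gives an NE on $\mathcal G^*$ with the same outcome, and Theorem 1(a) applies.

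*(b)* This is Theorem 1 applied to $\mathcal G^*$.

*(c)* Sufficiency is part (a). Suppose that $i,j$ violate accountability in $\mathcal G^*$. Write $H$ for the graph $H_{U^j}$ of $\mathcal G$.

For each agent $k$, let $F_k$ be the family in $\mathcal G$ of its last decision that is an ancestor of $U^j$, or the empty set if there is none. By perfect recall, $F_k$ contains the families of all decisions of $k$ in $H$. It is a clique in $H$. The corresponding moral graph of $\mathcal G^*$ is obtained from $H$ by adding each $\Pi^k$ with $F_k\ne\varnothing$ and joining it to $F_k$. Any visit to $\Pi^k$ in the interior of a path can therefore be bypassed. Since $\mathcal G$ is closed, every node in $F_k\setminus O^k$ is a decision of $k$.

If (A1) fails, there is a path in $H$ from $F_i$ to $O^j$ that avoids $O^i$. Choose a shortest one. Its first node is a decision $A$ of $i$, and no later node is in $F_i$. It therefore avoids $\mathrm{Pa}_A$, and Lemma 1 applies.

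Otherwise (A1) holds and (A2) fails. There is then a path in $H$ from $F_i$ to $F_j$ that avoids $O^i\cup O^j$. A shortest one joins a decision $A$ of $i$ to a decision $B$ of $j$. Only its first node is in $F_i$, and only its last is in $F_j$. It therefore avoids $\mathrm{Pa}_A\cup\mathrm{Pa}_B$, and Lemma 2 applies. ∎

### B.3 Theorem 3

Assume statement 3. Regions in $\mathcal G^*$ avoid $O$, so (A1) holds. A failure of (A2) would give the path excluded by statement 3, as in the last paragraph of Appendix B.2. Theorem 2(a) now gives statement 1. Statement 1 implies statement 2 because THPEs are NEs.

Suppose that statement 3 fails. Choose a shortest offending path, joining decisions $A$ of $i$ and $B$ of $j$. Its interior nodes are chance nodes, since an interior decision would give a shorter offending path.

Outside $O$, the family of a decision contains only decisions of the same agent. Consequently the path avoids $\mathrm{Pa}_A\cup\mathrm{Pa}_B$, and all its witnesses are chance nodes. For the same reason, a relay that stops at its first node in $O$ passes only through chance nodes. Use these relays in the construction of Lemma 2. Every bit reaches $O$, and all decisions other than $A$ and $B$ have singleton domains.

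It remains to avoid fixing $A$ and $B$ outside their free contexts. Give each of them an additional action $0\in\mathbb R^3$, called *abstaining*. Let $c_1$ and $c_m$ record whether $A$ and $B$ respectively abstain, and relay these flags with $z_1$ and $z_m$. Equation (1) still holds.

Say that a decision *should abstain* if one of the bits it observes is $-1$. Whether it does as it should is determined by $O$. Consider utilities for $i$ and $j$ that consist of an arbitrary table with entries in $(-1,1)$, minus a penalty of $3$ whenever the agent's own decision abstains when it should not, or fails to abstain when it should. These utilities form a non-empty open set. In every context of positive probability, each action that avoids the penalty is strictly better than each action that incurs it.

Give every action the same small lower bound $\epsilon>0$, and define a profile as follows.

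- Where a decision should abstain, it plays each non-zero action with probability $\epsilon$, and otherwise abstains. Its mean action is zero.
- Elsewhere it abstains with probability $\epsilon$, and plays each non-zero action with probability greater than $\epsilon$. Its mean action is $x$ for $A$ and $y$ for $B$.

Neither rule depends on the other decision's flag. Such profiles exist for all sufficiently small $x$, $y$ and $\epsilon$.

By (1), the joint distribution of $s$, $z$ and the flags is the sum of two terms. The first depends only on the probabilities of abstaining. The second is $\kappa\chi(z)(x\times y)_s/(3\cdot2^m)$ on the event that neither decision abstains, and is zero elsewhere.

Define $\alpha$ and $\beta$ as in Lemma 2, using the table entries on this event. They do not depend on $\epsilon$, and are linearly independent for almost every $u$ in our open set. Take $x=\lambda\beta$ and $y=\lambda'\alpha$. Where a decision should not abstain, all its non-zero actions are then equally good, because $y\times\alpha=\beta\times x=0$. All penalised actions are at their lower bounds. The profile is therefore an NE of the perturbed model.

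Let $\epsilon\to0$ and pass to a convergent subsequence. We obtain THPEs with $x\times y=\lambda\lambda'\,\beta\times\alpha$, for all small $\lambda,\lambda'$. These have a continuum of outcomes, so statement 2 fails. ∎

### B.4 Corollaries

**Proof of Corollary 1.** With perfect recall, mixed strategies in the normal form are equivalent to behavioural policies [16]. This equivalence respects lower bounds, since each resulting action probability is an average of probabilities that satisfy the bound. For almost every $u$, the mixed NEs therefore have finitely many outcomes, and the outcome is constant on each connected component of them.

Every finite game has a component of NEs such that, for each neighbourhood of the component, all sufficiently close games have an NE in that neighbourhood [13, Proposition 1]. The outcome of this component is robust.

Suppose that $\delta=0$ and $\delta_k\to0$. For large $k$, the vertices of the perturbed policy polytopes are indexed by the pure policies. Their payoffs and outcomes converge to the unperturbed ones. Robustness gives NEs of $\mathcal M(\delta_k)$ whose outcomes converge to the robust outcome. Taking positive $\delta_k$ and a convergent subsequence of behavioural profiles gives a THPE with that outcome.

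The converse follows from Lemmas 1 and 2, which apply as in the proofs of Theorems 1(b) and 2(c). ∎

**Proof of Corollary 2.** Let $B_t$ be the set of tuples of rules that backward induction can produce for $D^1,\dots,D^t$. Given a point of $B_{t-1}$, the best responses at $D^t$ form a non-empty compact convex set, and this correspondence has a closed graph. The graph of such a correspondence over a compact connected set is compact and connected. By induction, $B_n$ is connected.

Let $\pi\in B_n$. A context of $D^t$ that has positive probability under $\pi$ also has positive probability when the later rules are uniform. Since $D^t$ does not rely on those rules, its optimal actions at that context are the same in both cases. Thus $\pi$ is an NE. The MAID is typed, so Theorem 1 shows that $B_n$ has finitely many outcomes for almost every $u$. Being connected, it has exactly one.

Finally, let $\pi$ be a THPE, approximated by perturbed equilibria $\pi_k$. Consider a context $c$ of $D^t$ that has positive probability under the rules of $\pi$ for $D^1,\dots,D^{t-1}$ and uniform rules for the remaining decisions. If $\pi^t(d\mid c)>0$, then for large $k$ the action $d$ is played above its lower bound, and is therefore optimal at $c$ against $\pi_k$. It remains optimal when the later rules are replaced by uniform ones, because $D^t$ does not rely on them. The conditional expected utilities at $c$ then converge as $k\to\infty$, so $d$ is optimal at step $t$ of backward induction. Hence $\pi\in B_n$. ∎
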